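\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\def\RR{\mathbb{R}}
\def\ones{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{A Note on Polygonal Connectivity of Sublevel Sets in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For pyramidal networks trained on $N$ samples, a first layer of width $N+1$ is known to make the sublevel sets of the loss connected.
We show that further neurons straighten the connecting paths.
At width $N+k$ with $k\le N$, order $N/k$ line segments suffice.
For two-layer ReLU networks this order is necessary, even with scalar input and output.
For two-layer tanh and sigmoid networks with linearly independent labels, almost every pair of global minima needs exactly $2\lceil N/k\rceil+3$ segments.
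\end{abstract}

\section{Introduction}
Low-loss paths between neural networks have been studied through the connectivity of sublevel sets and optimal sets \cite{Freeman,Kim,N19,N21,Simsek,Venturi},
through numerical searches for polygonal chains \cite{Draxler,Garipov},
and through linear interpolation after a permutation of neurons \cite{Ainsworth,Entezari}.
A few line segments provably suffice for dropout-stable solutions \cite{Kuditipudi,Shevchenko} and in certain teacher-student models \cite{Lin}.

For arbitrary solutions, Nguyen \cite{N19} proved that the sublevel sets of a pyramidal network are connected if the first layer has width $2N$.
He then lowered this to $N+1$, and showed that width $N$ fails for two-layer networks with linearly independent labels \cite{N21}.
The latter work set out to understand how the loss surface changes between widths $N$ and $2N$.
In terms of connectivity, the whole change happens at the first extra neuron.
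To see what the other $N-1$ neurons contribute, we ask:
\emph{at width $N+k$, how many line segments are needed to join two points of a sublevel set?}

\paragraph{Main Contribution.}
For two-layer networks and $1\le k\le N$, the worst case is $\Theta(N/k)$.
\begin{enumerate}
\item For every convex loss, $4\lceil N/k\rceil+5$ segments suffice.
For deep pyramidal Leaky-ReLU networks, the same bound holds with an additive term that depends only on the upper layers (Theorem \ref{thm:upper}).
\item For tanh and sigmoid networks with linearly independent labels, the exact number for almost every pair of global minima is $2\lceil N/k\rceil+3$ (Theorem \ref{thm:tanh}).
It equals $2N+3$ at width $N+1$, and it reaches its final value $5$ precisely at width $2N$.
Thus the width $2N$ of \cite{N19} is also a sharp threshold.
\item For ReLU and Leaky-ReLU networks, $N/(68k)$ segments can be necessary, even if one may permute neurons for free, use unbounded weights, and tolerate an inverse polynomial loss (Theorem \ref{thm:relu}).
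At zero loss, order $N/k$ is necessary already for scalar regression on a line (Theorem \ref{thm:scalar}).
\end{enumerate}
For two layers, the upper bound is a parallel version of the construction in \cite{N21}, which moves one neuron at a time.
The main new part is the lower bounds. We know of no earlier lower bound that grows with $N$ in a regime where sublevel sets are connected.
Our lower bounds concern two layers and the square loss, and in the piecewise linear case the constants are not sharp.

\paragraph{Preliminaries.}
We use the model of \cite{N21}.
The widths are $n_0,\dots,n_L$ and the data are $X\in\RR^{N\times n_0}$, $Y\in\RR^{N\times n_L}$. Set
\[
F_0=X,\qquad Z_l=F_{l-1}W_l+\ones_Nb_l^T,\quad F_l=\sigma(Z_l)\quad(1\le l<L),\qquad F_L=Z_L=F_{L-1}W_L .
\]
The loss is $\Phi(\theta)=\Psi(F_L(\theta),Y)$ with $\Psi$ convex in its first argument, and $L_\alpha=\{\theta:\Phi(\theta)\le\alpha\}$.
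The \emph{link distance} $D_\alpha(\theta,\theta')$ is the least number of segments in a polygonal path from $\theta$ to $\theta'$ inside $L_\alpha$.
The following is assumed throughout.
\begin{assumption}\label{ass}
The rows of $X$ are distinct, $\sigma$ is continuous and not a polynomial, and the first layer has width $n=n_1=N+k$ with $k\ge1$.
\end{assumption}
Let $u_j\in\RR^{n_0+1}$ consist of the incoming weights and the bias of neuron $j$ of the first layer.
Column $j$ of $F_1$ is $\varphi(u_j)$, where $\varphi(u)=\sigma([X,\ones_N]u)$.
Under Assumption \ref{ass}, two-layer networks are dense in the continuous functions on any compact set \cite{Leshno}, so the image of $\varphi$ spans $\RR^N$.
We write $\sigma_\gamma(z)=\max(z,\gamma z)$. This is ReLU for $\gamma=0$ and Leaky-ReLU for $0<\gamma<1$.

\section{Some Auxiliary Results}
Let $\varphi:\mathcal U\to\RR^N$ be any map whose image spans $\RR^N$, and let $U=(u_1,\dots,u_n)\in\mathcal U^n$.
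A set of indices is called independent, or a basis, if the corresponding vectors $\varphi(u_j)$ are.
We call $U$ \emph{spanning} if it contains a basis.
An \emph{exchange} replaces the entries in a set $S\subseteq[n]$ by arbitrary new ones.
It is allowed whenever the vectors $\varphi(u_j)$, $j\notin S$, have the same span as all $n$ vectors before the replacement.
An exchange applied to a spanning tuple can be undone by an exchange.

\begin{lemma}\label{lem:exchange}
For any $U,U'\in\mathcal U^n$ there is a spanning tuple that is reached from $U'$ by one exchange and from $U$ by at most $2\lceil N/k\rceil+1$ exchanges.
If $\mathcal U$ is a Euclidean space and $\varphi$ is real analytic, the latter number can be replaced by $\lceil N/k\rceil+2$.
\end{lemma}
\begin{proof}
Let $I$ be a maximal independent set for $U'$.
Choose $T\supseteq I$ of size $N$ and targets $(u_j^*)_{j\in T}$ such that $u_j^*=u_j'$ on $I$ and the $\varphi(u_j^*)$ form a basis.
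Any tuple that agrees with the targets on $T$ is spanning and is reached from $U'$ by one exchange.
It remains to bring $U$ to this form. Let $D\subseteq T$ be the set of indices settled so far. It is initially empty and always independent.

One exchange makes $U$ spanning. While $D\ne T$, extend $D$ to a basis $B$ of the current tuple.
Choose $G\subseteq T\setminus D$ of size $\min(k,|T\setminus D|)$ that contains $T\setminus B$.
There are $k-|T\setminus B|\ge|G\cap B|$ indices outside $B\cup T$.
By an exchange with $S=[n]\setminus B$, settle $T\setminus B$ and copy the entries of $G\cap B$ to indices outside $B\cup T$.
The copies allow a second exchange, with $S=G\cap B$, which settles the rest of $G$.
After $\lceil N/k\rceil$ repetitions, $D=T$.

Now let $\varphi$ be analytic. Then $\varphi(u)$ can be chosen outside any finite union of proper subspaces.
In a first exchange, keep a maximal independent set, and choose the other vectors successively outside all proper subspaces spanned by earlier ones.
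Any $N$ indices now form a basis.
In a second exchange, choose the $k$ vectors outside $T$ again in this way, counting all $\varphi(u_j)$ and $\varphi(u_j^*)$, $j\in T$, among the earlier ones.
From then on, these $k$ vectors span $\RR^N$ together with any independent subset of $T$ of size at least $N-k$.

While $|D|<N-k$, extend $D$ to an independent set $B\subseteq T$ of size $N-k$, and settle $T\setminus B$ by one exchange.
This leaves $B$ unchanged, so $T$ keeps rank at least $N-k$ and the step can be repeated.
Once $|D|\ge N-k$, one exchange settles the rest. This stage takes $\lceil N/k\rceil$ exchanges.
\end{proof}

The next lemma is a version of the linear independence of tanh neurons \cite{Sussmann}, proved by looking at poles as in \cite{Fefferman}.
A \emph{sign vector} is an element of $\{-1,0,1\}^n$.

\begin{lemma}\label{lem:poles}
Let $\sigma$ be tanh or the logistic sigmoid. Let $z(t)\in\RR^n$ and $W(t)\in\RR^{n\times m}$ be affine in $t$, and suppose that $\sigma(z(t))^TW(t)$ is constant on $[0,1]$.
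Then $\sigma(z(1))-\sigma(z(0))$ is a linear combination of sign vectors $v$ with $v^TW(0)=v^TW(1)=0$.
\end{lemma}
\begin{proof}
First let $\sigma=\tanh$. Partition the nonconstant coordinates $z_j(t)$ into classes of functions that agree up to sign.
For a class $C$, write $z_j(t)=(v_C)_j(c_C+\beta_Ct)$ for $j\in C$, where $\beta_C>0$ and $v_C$ is a sign vector with support $C$. Then
\[
\sum_C\tanh(c_C+\beta_Ct)\,v_C^TW(t)
\]
equals a polynomial on $[0,1]$, and hence as a meromorphic function on $\mathbb C$.

Suppose that $v_C^TW\not\equiv0$ for some class. Discard the classes with $v_C^TW\equiv0$, and pick a remaining class $C$ with the largest $\beta_C$.
Its tanh factor has a pole at $t_p=(-c_C+i\pi p/2)/\beta_C$ for every odd prime $p$.
If another class $C'$ shares this pole, then $c_{C'}/\beta_{C'}=c_C/\beta_C$ and $p\beta_{C'}/\beta_C\in\mathbb Z$.
Since $C'\ne C$, the first condition forces $\beta_{C'}<\beta_C$. The second then holds for at most one prime.
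So infinitely many poles $t_p$ are not shared. The affine function $v_C^TW$ must vanish at all of them, a contradiction.

Thus $v_C^TW\equiv0$ for every class. As tanh is odd, $\sigma(z(1))-\sigma(z(0))$ is a combination of the $v_C$.
The sigmoid equals $(1+\tanh(z/2))/2$, and its constant term only changes the polynomial above.
\end{proof}

\section{Sufficiency of $O(N/k)$ Segments for Deep Networks}
\begin{theorem}\label{thm:upper}
Let $\theta,\theta'\in L_\alpha$.
\begin{enumerate}
\item If $L=2$, then $\boxed{D_\alpha(\theta,\theta')\le4\lceil N/k\rceil+5}$. If $\sigma$ is also analytic, then $D_\alpha(\theta,\theta')\le2\lceil N/k\rceil+7$.
\item If $L\ge3$, $n_2>\dots>n_L$ and $\sigma$ is a Leaky-ReLU, then $D_\alpha(\theta,\theta')\le4\lceil N/k\rceil+C$, where $C$ depends only on $n_2,\dots,n_L$.
\end{enumerate}
\end{theorem}
\begin{proof}
An exchange in the first layer takes two segments, on which $F_1W_2$ is constant.
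First, as in \cite[Lemma 2.3]{N21}, move $W_2$ to a matrix that has the same product with $F_1$ and whose rows in $S$ vanish.
Then move the $u_j$, $j\in S$, to their new values.
By Lemma \ref{lem:exchange}, a total of $4\lceil N/k\rceil+4$ segments ($2\lceil N/k\rceil+6$ in the analytic case) gives $\theta$ and $\theta'$ the same first layer, with $\rank(F_1)=N$.
If $L=2$, the segment between the two resulting points lies in $L_\alpha$ by convexity.

Let $L\ge3$. Since $\rank(F_1)=N$, every segment in $Z_2$ lifts to a segment in $W_2$.
Two values of $(W_2,b_2)$ with the same $Z_2$ are joined by one segment.
So we may treat $Z_2$ as a free parameter.

Let $2\le l\le L$, and suppose that $W_3,\dots,W_l$ have full column rank.
Complete each of them to an invertible square matrix, and carry the additional coordinates along.
This writes the map from a row of $Z_2$ to the corresponding row of $F_l$ as $\pi\circ H$.
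Here $\pi$ is a coordinate projection, and $H$ is a composition of invertible affine maps and of maps that apply $\sigma$ to some coordinates.
The image of a segment under $H^{-1}$ is a polygonal path with at most $Q=\prod_{r=2}^{L-1}(n_r+1)$ pieces.
All rows can traverse their first pieces together, then their second pieces, and so on. Consequently:
\begin{enumerate}
\item[(a)] If $l<L$ and $\tilde FW_{l+1}=F_lW_{l+1}$, then $Q$ segments change $F_l$ to $\tilde F$ while $Z_{l+1}$ stays constant.
\item[(b)] If $l=L$, then two values of $Z_2$ with the same output are joined by $Q$ segments of constant output.
\end{enumerate}

For $l=2,\dots,L-1$ in turn, we bring $W_{l+1}$ to $W_{l+1}^*=[I,-\ones,0]^T$ and $b_{l+1}$ to $0$, keeping $Z_{l+1}$ fixed.
Apply Lemma \ref{lem:exchange} to the $n_l>n_{l+1}$ rows of $W_{l+1}$, with $\varphi$ the identity on $\RR^{n_{l+1}}$.
An exchange takes $Q+1$ segments: by (a), make the columns of $F_l$ in $S$ vanish, and then move the rows of $W_{l+1}$ in $S$.
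In this way we reach $W_{l+1}^*$.
If $l+1<L$, use (a) to make the last column of $F_l$ equal to $\ones_N$.
One segment transfers $b_{l+1}$ into the last row of $W_{l+1}$, and one more exchange restores $W_{l+1}^*$.

After doing this for both points, they differ only in $Z_2$, and their outputs $\hat Y,\hat Y'$ are unchanged.
For $Z$ in a bounded set and $c$ large, the matrix $\tilde Z=[Z,0]+c\ones\ones^T$ is positive, so $\sigma(\tilde Z)W_{l+1}^*=Z$.
Composing these affine maps gives a segment in $Z_2$ along which the output runs linearly from $\hat Y$ to $\hat Y'$.
It lies in $L_\alpha$ by convexity, and by (b) its ends are joined to our two points.
The number of segments used after aligning the first layer is bounded in terms of $n_2,\dots,n_L$.
\end{proof}

\section{Necessity of $\Omega(N/k)$ Segments for Two-layer Networks}
In this section $L=2$, $F=F_1$, $Z=Z_1$ and $\Phi(\theta)=\|FW_2-Y\|_F^2$.
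The set of global minima is $L_0$.
If $\rank(Y)=N$, as in the counterexample of \cite{N21} at width $N$, then $F$ has rank $N$ on $L_0$.
In that case $L_0$ is a smooth manifold, namely a bundle of affine spaces over the open set of spanning tuples $U$.

\begin{theorem}\label{thm:tanh}
Let $\sigma$ be tanh or the logistic sigmoid, and let $\rank(Y)=N$.
For all $(\theta,\theta')$ in an open subset of full measure of $L_0\times L_0$,
\[
\boxed{D_0(\theta,\theta')=2\lceil N/k\rceil+3},
\]
and this remains true after any permutation of the neurons of $\theta'$.
\end{theorem}
\begin{proof}
For $\theta\in L_0$, let $f(\theta)\in\RR^n$ be the first row of $F$.
Let $K(\theta)$ be the span of the sign vectors $v$ with $v^TW_2=0$.
Since $\rank(W_2)\ge N$, we have $\dim K(\theta)\le k$. Consider the following conditions:
\begin{enumerate}
\item[(i)] $K(\theta)=K(\theta')=\{0\}$;
\item[(ii)] $f(\theta')-f(\theta)$ lies in no proper subspace of $\RR^n$ spanned by sign vectors;
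\item[(iii)] any $N$ of the $2n$ columns of $F(\theta)$ and $F(\theta')$ are independent.
\end{enumerate}
All three are open. Conditions (ii) and (iii) fail only on zero sets of finitely many nonzero analytic functions of $(U,U')$.
For (i), fix $U$ and a sign vector $v\ne0$.
If $v^T=\mu^TF$ for some $\mu$, then $v^TW_2=\mu^TY\ne0$.
Otherwise $v^TW_2$ is a nonconstant affine function on the fibre $\{W_2:FW_2=Y\}$.
So (i) also holds almost everywhere.
Intersecting over the permutations of $\theta'$, it suffices to prove the formula under (i)--(iii).

Split $[n]$ into $\lceil n/k\rceil$ sets of size at most $k$.
By (iii), they can be moved from $U$ to $U'$ one after another, by one exchange each.
With a final segment in $W_2$, this gives $2\lceil n/k\rceil+1=2\lceil N/k\rceil+3$ segments.

Conversely, let $\theta=\theta_0,\dots,\theta_\ell=\theta'$ be the vertices of a polygonal path in $L_0$. By Lemma \ref{lem:poles},
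\[
f(\theta_r)-f(\theta_{r-1})\in K(\theta_{r-1})\cap K(\theta_r),\qquad r\in[\ell].
\]
Every segment has an end with even index. Hence, by (i),
\[
f(\theta')-f(\theta)\in\sum_{0<r<\ell,\ r\text{ even}}K(\theta_r).
\]
This space is spanned by sign vectors and has dimension at most $k\lfloor(\ell-1)/2\rfloor$.
By (ii) it equals $\RR^n$, so $\ell\ge2\lceil n/k\rceil+1$.
\end{proof}

Lemma \ref{lem:poles} fails for piecewise linear activations, so for these we count changes of the activation pattern.
This argument also tolerates a positive loss.

\begin{theorem}\label{thm:relu}
Let $\sigma=\sigma_\gamma$ with $0\le\gamma<1$, let $N\ge2$, $k\le N$ and $X=(1,\dots,N)^T$.
Let $Y$ have rank $N$ and smallest nonzero singular value $s$, and put $\varepsilon=(1-\gamma)/(400N^6)$.
There are global minima $\theta,\theta'$ such that
\[
D_\alpha(\theta,\theta')\ge\frac{N}{68k}\qquad\text{for all }0\le\alpha\le(s\varepsilon)^2 .
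\]
This remains true after any permutation and positive rescaling of the neurons of $\theta'$.
\end{theorem}
\begin{proof}
Let $\nu(\theta)=|\{j:Z_{Nj}>0\}|$ count the neurons that are active on the last sample. It is invariant under permutation and rescaling.
The functions $\sigma(x-j+1)$, $j\in[N]$, give a basis on the samples: two of them span the affine functions, and the others have kinks at $2,\dots,N-1$.
Let $\theta$ fit $Y$ with these neurons, and give its other $k$ neurons pre-activation $1$ and zero outgoing weights.
Let $\theta'$ fit $Y$ with the mirror images $\sigma(N-x-j+2)$, and set its other neurons to zero.
Then $\nu(\theta)-\nu(\theta')=n-1\ge N$.
It suffices to show that $\nu$ changes by at most $36k+32\le68k$ between the ends of any segment in $L_\alpha$.

\emph{Step 1: freezing the activation pattern.}
Parametrize the segment by $t\in[0,1]$, and let $A(t)=W_2(t)Y^+$, where $Y^+$ is the pseudoinverse. Then $\|F(t)A(t)-I\|_F\le\varepsilon$, and in particular $\rank(F(t))=N$.
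The entries of $Z(t)$ are affine, so the $0/1$ matrix $P=\ones[Z(t)>0]$ is constant on some open interval of length $\delta\ge1/(nN+1)\ge1/(3N^2)$.
With this fixed $P$, define
\[
G(t)=\gamma Z(t)+(1-\gamma)P\odot Z(t),\qquad t\in[0,1],
\]
where $\odot$ is the entrywise product.
The quadratic polynomial $G(t)A(t)-I$ has norm at most $\varepsilon$ on that interval.
Lagrange interpolation at its ends and midpoint bounds the norm by $8\varepsilon/\delta^2\le72N^4\varepsilon$ on all of $[0,1]$.

Fix $t\in\{0,1\}$, drop it from the notation, and let $V=(F-G)/(1-\gamma)$. Then
\begin{equation}\label{eq:V}
\|VA\|_F\le\frac{73N^4\varepsilon}{1-\gamma}\le\frac1{5N^2},\qquad
V_{ij}=\begin{cases}|Z_{ij}|&\text{if }\ones[Z_{ij}>0]\ne P_{ij},\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $T=\{j:\ones[Z_{Nj}>0]\ne P_{Nj}\}$. Since $P$ is the same for both ends, it is enough to prove $|T|\le18k+16$.

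\emph{Step 2: locating the kinks.}
Let gap $r\in[N-1]$ be the space between samples $r$ and $r+1$.
Column $j$ of $\ones[Z>0]$ changes value across at most one gap $q_j$, and column $j$ of $P$ across at most one gap $p_j$.
If there is no change, set the corresponding index to $0$.
We call the gaps in one residue class modulo $4$ \emph{probes}, and let $T'$ be the set of $j\in T$ for which neither $q_j$ nor $p_j$ is a probe.
By averaging, the class can be chosen so that $|T'|\ge|T|/2$.
The three gaps between two consecutive probes form a \emph{block}.

Let $j\in T'$ with $q_j\ne0$. Rescale this neuron so that $|Z_{ij}|=|i-c_j|$ with $c_j\in[q_j,q_j+1]$. This changes neither $FA$ nor $VA$.
The first case in \eqref{eq:V} occurs exactly for $i\le\min(p_j,q_j)$ and for $i>\max(p_j,q_j)$. So, at every probe $r$,
\[
V_{r+1,j}-V_{r,j}=\tfrac12\big(\sgn(r-q_j)+\sgn(r-p_j)\big).
\]
For the block $b$ between the probes $r$ and $r+4$, put $\xi_b=e_{r+5}-e_{r+4}-e_{r+1}+e_r\in\RR^N$. Then
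\begin{equation}\label{eq:inc}
\xi_b^TV_{:j}=\ones[q_j\in b]+\ones[p_j\in b].
\end{equation}

\emph{Step 3: at most $2k$ blocks contain some $q_j$ with $j\in T'$.}
Suppose there are more. Take a minimal set of indices $j\in T'$ with $q_j\ne0$ whose gaps $q_j,p_j$ meet all these blocks.
It has at least $k+1$ members, and each member meets a block that no other member meets.
Pick $k+1$ members $j_m$ and such blocks $b_m$.
By \eqref{eq:inc}, the matrix $(\xi_{b_m}^TV_{:j_{m'}})_{m,m'}$ is diagonal, with diagonal entries at least $1$.

The $k+1$ vectors $\xi_{b_m}^TV$ and the $N$ independent rows of $F$ lie in $\RR^{N+k}$.
Hence $\xi^TV=\mu^TF$ for some $\mu$ and some $\xi=\sum_m\lambda_m\xi_{b_m}$ with $\max_m|\lambda_m|=1$.
The entries of $\xi$ are at most $2$ in absolute value. Multiplying by $A$ and using \eqref{eq:V}, we get
\[
\tfrac12\|\mu\|_2\le\|\mu^TFA\|_2=\|\xi^TVA\|_2\le\frac{2\sqrt N}{5N^2}.
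\]
For an $m$ with $|\lambda_m|=1$, this yields the contradiction
\[
1\le|\xi^TV_{:j_m}|=|\mu^TF_{:j_m}|\le\|\mu\|_2\,N^{3/2}\le4/5 .
\]

\emph{Step 4: counting neurons.}
The second differences of $F_{:j}$ vanish at all interior samples not adjacent to the gap $q_j$.
For $j\in T'$, the adjacent interior samples are among at most $8k$ samples from the blocks of Step 3, and at most three at each end of the data.
So the columns in $T'$ span a space of dimension at most $8k+8$.
Then $N=\rank(F)\le n-|T'|+8k+8$, which gives $|T|\le2|T'|\le18k+16$.
\end{proof}

Both results above use at least $N$ outputs. The last one needs a single output, and applies to almost every choice of inputs on a line.
The idea that generic positions allow only few coincidences is borrowed from discrete tomography \cite{MPS}.

\begin{theorem}\label{thm:scalar}
Let $\sigma=\sigma_\gamma$ with $0\le\gamma<1$, let $n_0=n_2=1$, $N\ge5$ and $k\le N$.
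Let the inputs $x_1<\dots<x_N$ be algebraically independent over $\mathbb Q$, and let $y_i=(-1)^i$.
Then the neurons of every global minimum $\theta$ can be permuted to give a global minimum $\theta'$ with $D_0(\theta,\theta')\ge cN/k$, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $z_j(x)$ be the pre-activation of neuron $j$ and $a_j$ its outgoing weight.
Up to a positive factor and an affine function of $x$, the network equals $h(x)=\sum_ja_j|z_j(x)|$.
At a global minimum, the second divided differences of $h$ at $x_2,\dots,x_{N-1}$ are nonzero and alternate in sign.
So for each $2\le i\le N-1$, some term $j(i)$ has its kink in $(x_{i-1},x_{i+1})$ and a coefficient of sign $(-1)^{i+1}$.
These $N-2$ terms are distinct, because for adjacent $i$ the signs differ, and otherwise the intervals are disjoint.
The same holds for any other representation of $h$ as a sum of this form.

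Consider a segment in $L_0$, and write $u_j(t)$, $a_j(t)$ and $z_j(x,t)$ along it. Fix a sample $x_s$.
Let $T$ be the set of neurons for which $u_j(0),u_j(1)$ are linearly independent and $z_j(x_s,t)=0$ for some $t\in[0,1]$. We claim that
\begin{equation}\label{eq:claim}
\tau:=|T|<\max(12k+24,\,10^6).
\end{equation}
Suppose not. Let $I$ be the convex hull of $w=\lfloor\tau/8\rfloor$ consecutive samples that include $x_s$.
Call neuron $j$ \emph{exceptional} if $z_j(\cdot,0)$ or $z_j(\cdot,1)$ has a zero in $I$.
At either end of the segment, the terms $j(i)$ with $x_i\notin I$ have no zero in $I$.
So the number $E$ of exceptional neurons is at most $2(k+2+w)$, and therefore $E+k+2\le\tau/2$.

\emph{Step 1: kinks in time must cancel.}
For each neuron with $u_j(0)\ne u_j(1)$, put $\dot z_j(x)=z_j(x,1)-z_j(x,0)$, and consider the rational function $g_j(x)=-z_j(x,0)/\dot z_j(x)$.
Group the neurons that have the same function $g$. Where $g(x)$ is finite, the group contributes
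\[
B_g(x,t)\,|t-g(x)|,\qquad B_g(x,t)=\sum_{j:\,g_j=g}a_j(t)|\dot z_j(x)|,
\]
to $h(x,t)$. All other contributions are polynomial in $t$.
Say that $g$ \emph{breaks} at $x_i$ if $g(x_i)\in(0,1)$ and $B_g(x_i,\cdot)\not\equiv0$.
The output at $x_i$ is constant, so $h(x_i,t)$ is a polynomial in $t$.
Hence, if $g$ breaks at $x_i$, another group $g'$ breaks at $x_i$ with $g'(x_i)=g(x_i)$. We call $g'$ a \emph{partner} of $g$ at $x_i$.

\emph{Step 2: at least $\tau/2$ groups break at every sample of $I$.}
In a group with nonconstant $g$, the functions $z_j(x,t)$ are constant multiples of each other.
So the group merges into one term $a_g(t)|z(x,t)|$.
Merge all such groups and delete those with $a_g\equiv0$.
At least $N-2$ terms remain, so at most $k+2$ are lost.
A non-exceptional neuron of $T$ has a nonconstant $g_j$ that maps $I$ into $(0,1)$.
At least $\tau-E-(k+2)\ge\tau/2$ surviving groups contain such a neuron, and they break at all samples of $I$.

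\emph{Step 3: at most $6\tau$ groups break at some sample of $I$.}
At most $\tau+E\le2\tau$ of these groups contain an exceptional neuron or a neuron of $T$.
In any other such group, every neuron changes sign at all points of $I$, including $x_s$.
It is not in $T$, so $u_j(0),u_j(1)$ are dependent and $g$ is constant.
Moreover $B_g$ is affine in $x$ on $I$, so this group breaks at $w-1$ or more samples.
Its partners are nonconstant, and hence are among the first $2\tau$ groups.
At a given sample, each of those is a partner of at most one constant group.
So there are at most $2\tau w/(w-1)\le4\tau$ further groups.

\emph{Step 4: generic inputs do not allow so many partners.}
Keep each group of Step 3 independently with probability $p=\sqrt{6/\tau}$.
By Steps 1 and 2, each sample $x_i\in I$ has at least $\tau/6$ disjoint pairs of partners.
Some pair is kept with probability at least $1-(1-p^2)^{\tau/6}>1/2$.
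In that event $x_i$ solves a nontrivial equation $g(x)=g'(x)$, so it is algebraic over the field generated by the coefficients of the kept functions.
After normalization, each function has at most three free coefficients.
By algebraic independence, the number of such samples is at most three times the number of kept groups.
Taking expectations gives $w/2\le18\sqrt{6\tau}$, which is false for $\tau\ge10^6$. This proves \eqref{eq:claim}.

Finally, let $s=\lceil N/2\rceil$, and obtain $\theta'$ from $\theta$ by swapping $j(i)$ with $j(N+1-i)$ for $2\le i\le s-1$.
For each of these $s-2$ neurons $j=j(i)$, the product $z_j(x_1)z_j(x_s)$ is negative at $\theta$ and positive at $\theta'$.
Its sign is the same at both ends of a segment if $u_j(0),u_j(1)$ are nonzero and proportional.
So, along any polygonal path in $L_0$ from $\theta$ to $\theta'$, either $u_j=0$ at an interior vertex, or $j$ belongs to the set $T$ of some segment for $x_1$ or for $x_s$.
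At each vertex, at most $k+2$ neurons have $u_j=0$.
A path with $\ell$ segments therefore satisfies
\[
\lceil N/2\rceil-2\le\ell\,\big(k+2+2\max(12k+24,10^6)\big),
\]
and the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ainsworth} S.~Ainsworth, J.~Hayase, and S.~Srinivasa. Git re-basin: Merging models modulo permutation symmetries. In \emph{ICLR}, 2023.
\bibitem{Draxler} F.~Draxler, K.~Veschgini, M.~Salmhofer, and F.~Hamprecht. Essentially no barriers in neural network energy landscape. In \emph{ICML}, 2018.
\bibitem{Entezari} R.~Entezari, H.~Sedghi, O.~Saukh, and B.~Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. In \emph{ICLR}, 2022.
\bibitem{Fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 1994.
\bibitem{Freeman} C.~D. Freeman and J.~Bruna. Topology and geometry of half-rectified network optimization. In \emph{ICLR}, 2017.
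\bibitem{Garipov} T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov, and A.~G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. In \emph{NeurIPS}, 2018.
\bibitem{Kim} S.~Kim, A.~Mishkin, and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729, 2024.
\bibitem{Kuditipudi} R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, S.~Arora, and R.~Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. In \emph{NeurIPS}, 2019.
\bibitem{Leshno} M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 1993.
\bibitem{Lin} Z.~Lin, P.~Li, and L.~Wu. Exploring neural network landscapes: Star-shaped and geodesic connectivity. arXiv:2404.06391, 2024.
\bibitem{MPS} J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y, and P.~\v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM Journal on Discrete Mathematics}, 2008.
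\bibitem{N19} Q.~Nguyen. On connected sublevel sets in deep learning. In \emph{ICML}, 2019.
\bibitem{N21} Q.~Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
\bibitem{Shevchenko} A.~Shevchenko and M.~Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. In \emph{ICML}, 2020.
\bibitem{Simsek} B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner, and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. In \emph{ICML}, 2021.
\bibitem{Sussmann} H.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 1992.
\bibitem{Venturi} L.~Venturi, A.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 2019.
\end{thebibliography}

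\end{document}
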